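# A Subquadratic Distributed Max-Flow Algorithm for Real Capacities and Unrestricted Local Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goldberg's algorithm of 1985 finds a maximum flow in a distributed network with $O(n^2)$ rounds and $O(n^3)$ messages, whatever the capacities are. To our knowledge, every later exact algorithm with a smaller worst-case number of rounds needs a bound on the capacities. We give a deterministic algorithm that takes $O((n\log n)^{3/2})$ rounds and $O(n^{5/2}\log^{3/2}n)$ messages on any directed network with real capacities. The model is synchronous, a message holds a constant number of values, and real values are only added, subtracted and compared. Unlike Goldberg, we do not restrict the local memory of a processor.

Storage can be improved separately. Given random access to a read-only description of the network, a second, sequential algorithm finds an exact maximum flow in $O(nm\log n)$ time with $O(n)$ words of working memory. It keeps a constant number of words for each vertex and nothing for each edge.

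**Keywords:** network flow, strongly polynomial algorithm, distributed algorithm, space complexity.

## 1. Historical Background

Ford and Fulkerson [FF 1956] solved the maximum flow problem by augmenting paths. Edmonds and Karp [EK 1972] showed that shortest augmenting paths give a *strongly polynomial* bound, one that depends only on the number $n$ of vertices and the number $m$ of edges. Orlin [Orl 2013] brought the sequential bound of this kind down to $O(nm)$. For polynomially bounded integer capacities, $m^{1+o(1)}$ time suffices [CKL+ 2022].

In 1982, Shiloach and Vishkin [SV 1982] obtained parallel time $O(n^2\log n)$. In 1985, Goldberg [Gold 1985] introduced the method of pushing flow according to distance labels (see also [GT 1988]). His main estimate is that a stage of the algorithm takes at most $2n^2$ pulses. It gives $O(n^3)$ sequential time, and a distributed algorithm with $O(n^2)$ rounds, $O(n^3)$ messages and constant storage per edge. Cheriyan and Maheshwari [CM 1989] reduced the number of messages to $O(n^2\sqrt m)$. With unrestricted memory one can also collect the whole network at one processor in $O(m)$ rounds. On a PRAM, Karczmarz and Pilarski [KP 2026] achieve randomized strongly polynomial depth $\tilde O(m)$. On dense graphs, all of these parallel and distributed time bounds are at least quadratic.

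The subquadratic distributed algorithms known to us for general networks either approximate or depend on the capacities. Ghaffari et al. [GKK+ 2018] approximate undirected flows in $(D+\sqrt n)\,n^{o(1)}$ rounds, where $D$ is the diameter. De Vos [Vos 2023] finds exact flows for integer capacities at most $U$ by a randomized algorithm in $n^{1/2+o(1)}(\sqrt n+D)\log^3U$ rounds.

Our main result, Theorem 2, is a deterministic bound of $O((n\log n)^{3/2})$ synchronous rounds for arbitrary real capacities, with unrestricted local memory. Its point is independence of the capacities. We claim no improvement for small integer capacities.

The closest earlier work is that of Shekhovtsov and Hlaváč [SH 2011]. Given a partition of the network into regions with $b$ boundary vertices, they augment inside regions, push between regions, and finish in $2b^2+1$ sweeps. Our Sections 3, 4 and 5.1 are a variant of their method in which regions share vertices. The proof uses an exchange argument familiar from submodular intersection [FZ 1992].

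What is new is that *every* network has a division that makes this method fast, and that the network can find it quickly. Up to logarithmic factors, the division has $\sqrt n$ shared vertices and regions of radius $\sqrt n$, and each region can be collected at one of its vertices in $n^{3/2}$ rounds. The construction uses sparse connectivity certificates [NI 1992], [CKT 1993], ball growing [Awer 1985], and flows over time [FF 1958]. Chang and Su [CS 2022] used the idea of collecting a well-connected cluster at a vertex of high degree for minor-free networks.

Our second result concerns storage. Van den Brand, Song and Weng [BSW 2026] give a randomized streaming algorithm for polynomially bounded integer capacities. It uses $\tilde O(n^{3/2})$ space and $\tilde O(nm)$ time, and returns the edge flows to high accuracy. Trabelsi [Trab 2026] shows that one short number per vertex certifies the flow value for integer capacities. Theorem 3 computes an exact flow for real capacities, deterministically, in $O(n)$ words and $O(nm\log n)$ time. It needs random access to the input, so it is not a streaming algorithm.

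## 2. Definitions and Notation

Let $G=(V,E)$ be a directed graph without loops or parallel edges, with source $s$ and sink $t\ne s$. The capacity $c(v,w)$ is a positive real for $(v,w)\in E$ and is zero otherwise. A *link* is a pair $\{v,w\}$ joined by an edge in at least one direction. The links form an undirected graph $\Gamma$, which we assume to be connected. The *degree* of a vertex is its degree in $\Gamma$.

A *preflow with supply* $M\ge 0$ is a function $g$ on $V\times V$ such that $g(v,w)=-g(w,v)$, $g(v,w)\le c(v,w)$, and every *excess*

$$e_v=M\cdot[v=s]+\sum_w g(w,v)$$

is non-negative. Here $[\,\cdot\,]$ is 1 if the condition holds and 0 otherwise. The excesses sum to $M$. If $e_t=M$, then $g$ is a *flow* of value $M$. The pair $(v,w)$ is a *residual edge* if its residual capacity $c(v,w)-g(v,w)$ is positive. We write $F$ for the maximum flow value, which equals the minimum capacity $c(S,\overline S)$ of a cut with $s\in S$ and $t\in\overline S$ [FF 1956].

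A *division* of an undirected graph on $V$ consists of a set $X\supseteq\{s,t\}$ of *terminals* and a family of non-empty subgraphs, called *regions*, such that

* every link belongs to exactly one region;
* every terminal belongs to at least one region;
* every other vertex, called *inner*, belongs to exactly one region.

Consequently, a path whose intermediate vertices are all inner lies in a single region. The *size* of a division is the number of pairs $(x,R)$ in which $x$ is a terminal of region $R$. The size is at least $|X|$.

In the distributed model there is a processor at each vertex. It has a distinct $O(\log n)$-bit name, knows its incident edges and their capacities, and knows whether it is $s$ or $t$. In a *round* it may send one message of $O(1)$ words over each of its links. A *word* is a real or an $O(\log n)$-bit integer. Reals can only be added, subtracted and compared. Local computation and memory are not charged, although both are polynomial in $n$ in our algorithm. At the end, each processor must know the flow on its links.

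## 3. Algorithm Description

Suppose that we have a division of $\Gamma$ of size at most $k$, and that each region has a *leader* that knows the capacities on its links. Sections 5.2 and 5.3 show how to reach this position. The leader keeps the values of $g$ on the links of its region. Inner vertices always have zero excess.

A terminal $x$ keeps its excess $e_x$, a label $l_x\in\{0,\dots,k\}$, and a list of the regions that contain it. One of these regions is *current*. The terminal is *active* if $x\ne t$, $e_x>0$ and $l_x<k$.

For terminals $x,y$ of a region $R$, write $x\to_R y$ if some path of residual edges from $x$ to $y$ uses only links of $R$. The region is *open* for $x$ if $x\to_R y$ for some $y$ with $l_y<l_x$. Otherwise it is *closed* for $x$.

```
procedure MAXFLOW;
    STAGE(sum of c(s,w) over all w);
    STAGE(the value of e_t at the end of the first stage);

procedure STAGE(M);
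    g ← zero preflow with supply M;
    for every terminal x: l_x ← 0; make its first region current;
    while some terminal is active do PULSE;

procedure PULSE;
    (* phase 1, at the terminals *)
    every terminal sends its label to the leaders of its regions;
    every active x offers the amount e_x to its current region;

    (* phase 2, at the leader of each region R *)
    for each offer in turn, of amount α from x:
        while α > 0 and R is open for x:
            P ← a shortest residual path in R from x to
                the set of terminals y with l_y < l_x;
            ε ← min(α, smallest residual capacity on P);
            send ε along P;  α ← α − ε;
        if α > 0 then mark the offer refused;
    report changes of excess and refusals to the terminals;

    (* phase 3, at each x whose offer was refused *)
    if the current region is not the last then make the next one current
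    else l_x ← l_x + 1 and make the first region current;
```
*Figure 1: The distributed algorithm*

Figure 1 gives the algorithm. An active terminal asks one region to carry its excess to terminals with smaller labels. If the region cannot carry all of it, the terminal turns to the next region. When all its regions have failed, it raises its label.

**Remark:** The first stage finds only the number $F$. The second stage starts afresh with supply exactly $F$, so no excess has to be returned to the source.

## 4. Correctness of the Algorithm

A terminal loses excess only through its own offer, so $g$ remains a preflow. The sink is never active, so $l_t=0$. Call the labels *valid* if $x\to_R y$ always implies $l_x\le l_y+1$.

**Claim 1:** If the labels are valid, an augmentation in phase 2 keeps them valid. It also keeps closed every region that was closed for a terminal.

**Proof:** Let the path $P$ lead from $x$ to $y$ in $R$. Validity gives $l_x=l_y+1$. Only the relation $\to_R$ can change. Suppose that $a\to_R b$ holds after the augmentation but not before. Every new residual edge has both ends on $P$, so the new path from $a$ to $b$ meets $P$. Its part up to its first vertex on $P$ was residual before, and so was its part after its last vertex on $P$. Hence $a\to_R y$ and $x\to_R b$ held before, and

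$$l_a\le l_y+1=l_x\le l_b+1 .$$

This proves validity. If $l_b<l_a$, equality holds throughout. Then $l_y<l_a$, and $R$ was already open for $a$. •

**Claim 2:** Before and after each pulse, the labels are valid, and the regions that precede the current region of a terminal $x$ are closed for $x$.

**Proof:** Both statements hold initially, and phase 2 preserves them by Claim 1. A region that refuses $x$ is closed for $x$ at that moment, and it stays closed through phase 2. So if $x$ raises its label in phase 3, all its regions are closed for it. Then $x\to_R y$ implies $l_x\le l_y$ for the old labels, and the increase preserves validity. The second statement becomes vacuous for this $x$. For a terminal whose label does not change, increases of other labels cannot violate either statement. •

**Claim 3:** A stage has at most $k^2$ refusals.

**Proof:** For each of the label values $0,\dots,k-1$, a terminal is refused at most once by each of its regions. The division has size at most $k$. •

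Let $\Phi$ be the largest label of an active terminal, or 0 if there is none.

**Claim 4:** Any pulse increases $\Phi$ by at most 1. A pulse without refusals decreases $\Phi$ by at least 1.

**Proof:** A terminal that is active after the pulse either was active before it, or has kept its label and received flow from an active terminal with a larger label. Labels grow by at most 1 in a pulse, which gives the first statement.

Suppose there is no refusal. An offer made at label 0 is always refused, so $\Phi\ge1$ before the pulse. No label changes, and every active terminal sends away all the excess it had. Thus every terminal that is active afterwards has received flow from an active terminal with a larger label. •

**Lemma 1:** The algorithm terminates.

**Proof:** Augmentation along shortest paths ends after $O(nm)$ steps for arbitrary real capacities [EK 1972]. This applies to each offer if the lower-labeled terminals are regarded as one sink. So each pulse is finite. By Claims 3 and 4, there are finitely many pulses. •

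**Claim 5:** At the end of a stage, a terminal $x$ with a residual path to $t$ has $l_x<k$.

**Proof:** Cut a simple residual path from $x$ to $t$ at its terminals. There are at most $|X|-1<k$ pieces, and each lies in one region. By validity the label drops by at most 1 along each piece. •

**Claim 6:** A stage with supply $M$ ends with $e_t=\min(M,F)$.

**Proof:** Clearly $e_t\le M$. Summing the excesses on the sink side of a minimum cut gives $e_t\le F$.

Let $S$ be the set of vertices with no residual path to $t$. No terminal is active, so by Claim 5 every vertex outside $S$ other than $t$ has zero excess. No residual edge leaves $S$. Summing the excesses outside $S$ therefore gives

$$e_t=M\cdot[s\notin S]+c(S,\overline S).$$

This is at least $M$ if $s\notin S$, and at least $F$ if $s\in S$. •

**Lemma 2:** The final preflow is a maximum flow.

**Proof:** The first supply is at least $F$, so the first stage ends with $e_t=F$. The second stage then has supply $F$ and delivers all of it. •

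## 5. Analysis and Implementation Details

### 5.1. Bound on the Number of Pulses

**Theorem 1:** On a division of size at most $k$, each stage takes at most $2k^2$ pulses.

**Proof:** At most $k^2$ pulses contain a refusal. The potential $\Phi$ starts at 0 and is never negative. By Claim 4, there are at most as many pulses without a refusal as with one. •

### 5.2. Choice of the Division

We fix the parameters

$$L=\lceil\log_2 n\rceil,\qquad q=\left\lceil\sqrt{nL^3}\right\rceil,\qquad k=2+2\lceil nL/q\rceil,$$

$$\lambda=4k+1,\qquad \rho=k+2qL+3,\qquad T=(2q+1)n .$$

Thus $k=O(\sqrt{n/L})$, $\rho=O(qL)$, and $k^2\rho=O(nq)$.

The division is computed from a sparse subgraph of $\Gamma$. Remove $\lambda$ forests from $\Gamma$, one after another. Each forest consists of one breadth-first spanning tree for every component of the remaining graph. In such a tree, the parent of a vertex is its neighbor of smallest name in the preceding layer. The union $H$ of the forests is the *skeleton*. It is connected and has fewer than $\lambda n$ links. It contains all links at a vertex of degree at most $\lambda$, because each forest takes one of them as long as any remain.

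The next claim is a weak form of the certificate theorem of [CKT 1993]. We include its short proof.

**Claim 7:** Let $Y\subseteq V$ with $|Y|\le 2k$, and let $\{u,w\}$ be a link with $u,w\notin Y$. Then $H-Y$ contains a path from $u$ to $w$.

**Proof:** Suppose not. Let $A$ be the component of $u$ in $H-Y$, and let $B=V-(A\cup Y)$. No link of $H$ joins $A$ to $B$. In particular $\{u,w\}$ is never removed, so every forest has a tree that contains both $u$ and $w$.

Fix a forest, and consider this tree and the links that remained when it was built. Choose $C\in\{A,B\}$ not containing the root. Let $j\ge1$ be the least depth of a vertex of $C$. Among the vertices of depth $j-1$ that have a remaining link to $C$, let $z$ have the smallest name. Every remaining neighbor of $z$ in $C$ has depth $j$ and chooses $z$ as its parent. So the forest removes all remaining links from $z$ to $C$, and there is at least one. These links are in $H$ and $z\notin C$, so $z\in Y$.

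Each forest thus exhausts a new pair $(z,C)\in Y\times\{A,B\}$. Hence $\lambda\le 4k$, a contradiction. •

We first divide $H$. Start with the single region $H$ and $X=\{s,t\}$. Let $p(W)$ denote the number of inner vertices in a set $W$. A *split* of a region is a partition $(A,Z,B)$ of its vertices such that $A$ and $B$ are non-empty and no link of the region joins them. The split is *cheap* if

$$q\,|Z|\le\min(p(A),p(B)).$$

To perform a split, add $Z$ to $X$ and replace the region by two regions. One has vertex set $A\cup Z$ and the links with an end in $A$. The other has vertex set $B\cup Z$ and the remaining links. The result is again a division of $H$.

**Claim 8:** Any sequence of cheap splits has length less than $n+k$ and produces a division of size at most $k$.

**Proof:** Pay for $|Z|$ by charging $1/q$ to each inner vertex of whichever of $A$ and $B$ has fewer of them. The number of inner vertices in the region of a charged vertex falls by at least half. So a vertex is charged at most $L$ times, and $\sum|Z|\le nL/q$.

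The size starts at 2, and a split raises it by at most $2|Z|$, so it stays at most $k$. Each split adds a region, and the vertex counts of the regions sum to $n+\sum|Z|\le n+k$. •

A disconnected region has a cheap split with $Z=\emptyset$. In a connected region, let the leader $r$ be an inner vertex of largest degree (in $\Gamma$). If there is no inner vertex, let $r$ be any vertex.

**Claim 9:** Let $D_0,\dots,D_h$ be the breadth-first layers of a connected region, starting from its leader. If no layer $D_j$ with $0<j<h$ gives a cheap split between the earlier and the later layers, then $h\le\rho$.

**Proof:** Let $a_j$ and $b_j$ count the inner vertices before and after layer $j$. At most $k$ layers contain a terminal. Any other layer with $0<j<h$ has $p(D_j)=|D_j|>\min(a_j,b_j)/q$. Hence

$$a_{j+1}>(1+1/q)\,a_j\qquad\text{or}\qquad b_{j-1}>(1+1/q)\,b_j .$$

Both sequences are monotone and consist of integers between 0 and $n$, and $(1+1/q)^q\ge2$. So each alternative occurs at most $qL+1$ times, and $h-1\le k+2qL+2$. •

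Call a connected region *heavy* if its leader $r$ is inner and has degree $d>\lambda$. A *collection flow* in a heavy region is an auxiliary flow along its links, in either direction. Every inner vertex other than $r$ supplies $d$ units, $r$ absorbs them all, and at most $T$ units leave any vertex. This flow will carry messages and has nothing to do with the capacities $c$.

**Claim 10:** Suppose the division has size at most $k$. Then one maximum flow computation in a heavy region finds either a collection flow or a cheap split.

**Proof:** Replace each vertex $v\ne r$ by an edge $(v',v'')$ of capacity $T$, and let $r'$ be the sink. For each link $\{u,v\}$ of the region with $u\neq r$, add an edge $(u'',v')$ of infinite capacity. Join a new source to $v'$ with capacity $d$ for every inner $v\ne r$. A flow that saturates the source edges gives a collection flow.

If there is no such flow, take a minimum cut. We may assume that $v'$ is on the source side whenever $v''$ is, since $(v',v'')$ is the only edge leaving $v'$. Let $A$ consist of the vertices with both copies on the source side, $Z$ of those with only $v'$ there, and $B$ of the rest. Then $r\in B$, and no link of the region joins $A$ to $B$. The cut has capacity $T|Z|+d(p(B)-1)$, which is less than the total supply. Therefore $T|Z|<d\,(p(A)+|Z|)$. Since $T-d\ge 2qn$,

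$$2qn\,|Z|<d\cdot p(A).$$

In particular $A\neq\emptyset$. Both $d$ and $p(A)$ are less than $n$, so

$$q|Z|<p(A)/2\qquad\text{and}\qquad q|Z|<d/2 .$$

It remains to show that $p(B)\ge d/2$. We have $|Z|<n/q\le k$, so $Y=X\cup Z$ has at most $2k$ vertices. Also $r\notin Y$. Let $w\notin Y$ be a neighbor of $r$ in $\Gamma$. By Claim 7 there is a path from $r$ to $w$ in $H-Y$. It avoids $X$, so it stays in the region. It avoids $Z$, so it stays in $B$. Thus $w$ is an inner vertex of $B$, and $p(B)\ge d-2k\ge d/2$. •

**Lemma 3:** From $H$, $s$, $t$ and the degrees of the vertices, one can compute in polynomial time a division of $H$ such that

1. its size is at most $k$;
2. every region has a spanning tree of depth at most $\rho$ rooted at its leader;
3. every heavy region has a collection flow;
4. the two ends of every link of $\Gamma$ lie in a common region.

**Proof:** Perform cheap splits as long as one is supplied by a disconnected region, by a breadth-first layer, or by Claim 10. By Claim 8 this process stops and (1) holds. Claims 9 and 10 give (2) and (3). For a link $\{u,w\}$, apply Claim 7 with $Y=X-\{u,w\}$. The resulting path has only inner intermediate vertices, so it lies in one region. This gives (4). •

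We extend this to a division of $\Gamma$ by assigning each link outside $H$ to the first region that contains both its ends. The size does not change. The trees and collection flows use only skeleton links, and different regions use different links.

### 5.3. Distributed Implementation

**Claim 11:** Let a heavy region with $n'$ vertices have a collection flow. Then every inner vertex can deliver $d$ messages to the leader within $T+n$ rounds, with at most $n'(T+n)$ transmissions in all. The schedule can be computed in polynomial time.

**Proof:** Decompose the collection flow into simple paths to $r$, discarding cycles. In each of the first $T$ rounds, start a $1/T$ fraction of the flow of every path, and move it one link per round. Every vertex then sends at most one unit per round, and everything arrives within $T+n$ rounds.

This fractional schedule is a flow in the time-expanded network, which has a copy of each vertex for each round, unlimited capacity for waiting, and capacity 1 on the total that a copy sends. There is a single sink, and all supplies and finite capacities are integers. So an integral flow exists and can be found in polynomial time. Its unit paths form the schedule. •

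**Theorem 2:** In the synchronous model of Section 2, with unrestricted local memory, a maximum flow for arbitrary real capacities can be found deterministically in $O((n\log n)^{3/2})$ rounds with $O(n^{5/2}\log^{3/2}n)$ messages.

**Proof:** We show that $O(nq)$ rounds and $O(n^2q)$ messages suffice. The source first builds a spanning tree of $\Gamma$, and $n$ and the names of $s$ and $t$ are announced over it. This takes $O(n)$ rounds and $O(m)$ messages. By pipelining on this tree, any $N$ messages can be broadcast to all processors in $O(N+n)$ rounds with $O(Nn)$ transmissions. Each of the following steps is allotted a number of rounds that depends only on $n$.

*Step 1: build the skeleton.* For each forest, a token walks around the spanning tree. When it reaches a vertex not yet in the forest, it starts a breadth-first search on the remaining links and waits for the acknowledgements. A search takes time linear in the number of vertices of its component. So a forest costs $O(n)$ rounds and $O(m)$ messages, and the step costs $O(kn)$ rounds and $O(km)$ messages.

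*Step 2: compute the division.* Broadcast the skeleton with its capacities, and all degrees. Every processor computes the division and trees of Lemma 3 and the schedules of Claim 11. Ties are broken by names, so all processors obtain the same result. Then broadcast the at most $k^2$ links that join two terminals, with their capacities. The step costs $O(kn)$ rounds and $O(kn^2)$ messages.

*Step 3: inform the leaders.* A link that has not been broadcast has an inner end. That end has degree greater than $\lambda$, so its region is heavy. In each heavy region, every inner vertex sends descriptions of its at most $d$ links to the leader by the schedule of Claim 11. The regions use disjoint sets of links and work simultaneously. Their vertex counts sum to at most $n+k$, so the step costs $O(nq)$ rounds and $O(n^2q)$ messages. Each leader now knows its whole region.

*Step 4: run the algorithm of Figure 1.* By Theorem 1 we may run each stage for exactly $2k^2$ pulses, since a pulse with no active terminal changes nothing. The sink broadcasts $F$ between the stages. In a pulse, a terminal exchanges one message in each direction with the leader of each of its regions. Pipelined on the trees of the regions, these messages take $O(\rho+k)=O(\rho)$ rounds and $O(k\rho)$ transmissions. The step costs $O(k^2\rho)=O(nq)$ rounds and $O(knq)$ messages.

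*Step 5: report the flow.* The leaders broadcast the flow on the links of Step 2. They return the flow on the other links by running the schedules of Step 3 backwards, and each recipient informs the other end of the link. This costs as much as Steps 2 and 3, up to a constant factor.

By Lemma 2 the reported flow is maximum. •

If the capacities are integers at most $U$, every real that is transmitted is an integer of absolute value at most $nU$. Messages then have $O(\log(nU))$ bits.

Awerbuch's synchronizer [Awer 1985] simulates a round in an asynchronous network with $O(\log n)$ time and $O(n)$ extra messages, apart from acknowledgements. Its initialization takes $O(n\log n)$ time and $O(n^2)$ messages. With unrestricted local memory we therefore obtain asynchronous time $O(n^{3/2}\log^{5/2}n)$ and the same message bound. The corresponding bounds in [Gold 1985] are $O(n^2\log n)$ and $O(n^3)$.

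### 5.4. Sequential Computation with Constant Storage per Vertex

Theorem 2 spends memory to save rounds. We now use labels and current pointers in a different algorithm, which saves memory. The pointers rotate as in the Eulerian walkers of [PDDK 1996]. Paths and cycles of pointers are handled by dynamic trees, as in [ST 1983] and in the stable allocation algorithm of [DM 2010]. The new point is that the pointers themselves encode the flow.

The input is read-only. Edges are numbered, and each vertex has a list of its incoming and outgoing edges, in order of number, with their ends and capacities. In this subsection a flow assigns a value $f(a)\in[0,c(a)]$ to each edge $a$.

A vertex $v$ stores a label $l_v$, a current edge $a_v$, and a real $z_v$. Initially $l_v=z_v=0$ and $a_v$ is first on the list. The operation ADVANCE($v$) sets $z_v=0$ and makes the next edge current. After the last edge it returns to the first and adds 1 to $l_v$. The number of times $v$ has passed an incident edge $a$ is therefore

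$$N_v(a)=l_v+[a\text{ precedes }a_v].$$

For $a=(u,w)$ put $\delta(a)=N_u(a)-N_w(a)$. The tail $u$ *has the turn* on $a$ if $\delta(a)=0$, and the head $w$ has it if $\delta(a)=1$. A vertex is *ready* if it has the turn on its current edge. The *base value* of $a$ is 0 if $\delta(a)\le0$, and $c(a)$ otherwise. The flow is not stored. It is defined by

$$f(a)=\begin{cases}z_u&\text{if }\delta(a)=0\text{ and }a_u=a,\\ c(a)-z_w&\text{if }\delta(a)=1\text{ and }a_w=a,\\ \text{the base value of }a&\text{otherwise.}\end{cases}\tag{1}$$

Initially $f=0$. Increasing $z_v$ at a ready vertex sends flow from $v$ to the other end of $a_v$. The *room* of $v$ is $c(a_v)-z_v$.

We keep a rooted forest on $V$, initially without edges, with the following invariant.

(∗) Every root $v$ has $z_v=0$. Every other vertex $v$ is ready, has $0\le z_v\le c(a_v)$, and has the other end of $a_v$ as its parent.

The rooms are kept as edge costs in the dynamic trees of Sleator and Tarjan [ST 1983]. This structure uses $O(n)$ words. In $O(\log n)$ amortized time it can link two trees, cut an edge, or find a root, parent or cost. In the same time it can find the minimum cost on a path to a root, or add a number to all costs on that path.

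```
while l_s < n:
    v ← root of the tree of s;  a ← a_v;  w ← other end of a;
    if v = t:
        y ← non-root of least room on the tree path from s to t;
        send room(y) along the path;  cut y;  ADVANCE(y);
    else if v is not ready:
        if w is a child of v and a_w = a:
            ε ← room(w);  cut w;  ADVANCE(w);
            z_v ← ε;  make v a child of w;
        else ADVANCE(v);
    else if w is in another tree:
        make v a child of w;
    else:   (* a and the tree path from w to v form a cycle *)
        y ← non-root of least room on that path;
        if c(a) ≤ room(y):
            send c(a) around the cycle;  ADVANCE(v);
        else:
            send room(y) around the cycle;
            cut y;  ADVANCE(y);  make v a child of w;
```
*Figure 2: The sequential algorithm. To cut a vertex is to detach it from its parent.*

**Claim 12:** Each iteration of Figure 2 preserves (∗) and keeps $f$ a flow.

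**Proof:** Flow is sent only along a path from $s$ to $t$ or around a cycle. It is sent by ready vertices and within their room, so $f$ remains a flow.

An advance changes $\delta$ only on the edge being passed. It does not change $f$ on any other edge, since (1) gives the base value when the relevant $z$ is zero. There are three kinds of advance, and we check that each leaves $f$ unchanged on the passed edge $b$ as well.

(i) *A ready vertex with no room advances.* If it is the tail, then $f(b)=c(b)$ and $\delta(b)$ goes from 0 to 1. If it is the head, then $f(b)=0$ and $\delta(b)$ goes from 1 to 0. In both cases the old flow is the new base value. If $b$ is current at the other end, that end was not ready, so it is a root with $z=0$.

(ii) *The child $w$ advances.* The turn on $b=a$ passes from $w$ to $v$, so $v$ becomes ready. The new $z_v$ is $c(b)$ minus the old $z_w$, so (1) gives the same value as before.

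(iii) *The root $v$ advances while not ready.* Then $\delta(b)$ does not move between 0 and 1, so the base value is unchanged. If $b$ is current at $w$, then $w$ is not a child of $v$, so by (∗) it is a root and $z_w=0$. Thus $f(b)$ is the base value both before and after.

In each case the advancing vertex is a root or has just been cut, and no remaining non-root loses its turn. Finally, $v$ becomes a child of $w$ only when $v$ is ready and $w$ is in another tree. In the last branch this holds because $y$ lies on the path from $w$ to $v$, and because $a_y\ne a$, as only one end of $a$ has the turn. •

**Claim 13:** If $f$ has a residual edge from $v$ to $w$, then $l_v\le l_w+1$.

**Proof:** Either some $a=(v,w)$ has $f(a)<c(a)$, or some $a=(w,v)$ has $f(a)>0$. By (1), either $N_v(a)\le N_w(a)$, or else $a=a_w$ and $N_v(a)=N_w(a)+1=l_w+1$. In both cases $l_v\le N_v(a)\le l_w+1$. •

**Claim 14:** There are $O(nm)$ iterations.

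**Proof:** Let $v$ be a child of $w$. Since $v$ is ready, $N_w(a_v)$ is $l_v$ or $l_v+1$, so $|l_w-l_v|\le1$. A vertex that advances was in the tree of $s$ at the start of the iteration, when $l_s<n$. Its label was therefore less than $2n$. The lists have total length $2m$, so there are at most $4nm$ advances.

An iteration without an advance adds a forest edge. Every removal of a forest edge is accompanied by an advance, so there are at most $4nm+n$ such iterations. •

**Theorem 3:** Given random access to read-only ordered incidence lists, a maximum flow for arbitrary real capacities can be found deterministically in $O(nm\log n)$ time with $O(n)$ words of working memory. The output is three words per vertex. The exact flow on an edge is computed in constant time from its number, its capacity and the words at its two ends.

**Proof:** By Claim 14 the algorithm stops, with $l_s=n$. The sink is always a root and never advances, so $l_t=0$. By Claim 13 there is no residual path from $s$ to $t$, so the flow of Claim 12 is maximum. Each iteration uses $O(1)$ dynamic tree operations. The output consists of the triples $(l_v,a_v,z_v)$, and (1) decodes it. •

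## 6. Conclusions

With unrestricted local memory, a maximum flow with real capacities can be found in $\tilde O(n^{3/2})$ rounds and $\tilde O(n^{5/2})$ messages, compared with $O(n^2)$ and $O(n^3)$ in [Gold 1985]. Sequentially, with random access to the input, storage per edge can be replaced by storage per vertex at a running time of $O(nm\log n)$.

These improvements come from different algorithms, and we have not achieved both at once. We do not know whether subquadratic distributed time is possible for real capacities when the memory of a processor is proportional to its degree. The gap between Theorem 2 and the $\Omega(n)$ rounds needed on a path also remains open.
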